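# A CLT for Deep Polynomial GNNs: Sharp Depth Thresholds and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the empirical distribution of the embeddings $A^kX$ of a polynomial GNN on a community-based graph with $n$ nodes and degree parameter $\nu\to\infty$. Vinas and Amini proved that, for fixed depth $k$, the centered embeddings converge in 1-Wasserstein distance to a Gaussian mixture. We determine how far the depth can grow and how fast the convergence is. Let $k_\star=2\mathrm e\lambda^2\nu^2\log\nu$, where $\lambda$ is the Perron eigenvalue of the community interaction matrix. The central limit theorem holds whenever $2\le k\le(1-\epsilon)k_\star$ and $k=o(\sqrt n)$, however slowly $\nu$ diverges and with only two moments on the features. Apart from a sampling term that matters only when the class means span more than four dimensions, the error is $O(\nu^{-1/2}+(k+\sqrt\nu)/\sqrt n)$. Under nondegeneracy conditions on the features, we prove a matching lower bound, and we show that the theorem fails under every deterministic scaling once $k\ge(1+\epsilon)k_\star$ or $k\ge\epsilon\sqrt n$.

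## 1 Introduction

A polynomial graph neural network (Poly-GNN) multiplies a feature matrix $X$ by the adjacency matrix $A$ a total of $k$ times and passes $\phi^{(k)}=A^kX$ to a linear classifier. The empirical distribution of the rows of $\phi^{(k)}$ therefore governs what the classifier can learn. Vinas and Amini [18] identified this distribution on the contextual stochastic block model. For fixed $k$ and sub-Gaussian features, the centered and scaled rows approach a Gaussian mixture, whose means and covariances collapse onto a line as $k$ increases.

That account of oversmoothing takes the large-graph limit first and the large-depth limit second. It gives no rate, and it does not say whether the mixture describes a deep network on a given graph. There is reason for doubt. Once $k$ exceeds the diameter, an embedding depends on its entire connected component. Moreover, a node of degree $D$ supports $D^{k/2}$ back-and-forth walks, so rare nodes of high degree gain influence with every layer.

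### 1.1 Overview of Contributions

Theorem 1 is a central limit theorem (CLT) whose constant does not depend on the depth. It covers
$$2\le k\le(1-\epsilon)\,2\mathrm e\lambda^2\nu^2\log\nu,\qquad k=o(\sqrt n).$$
It also replaces sub-Gaussianity by a second moment, and it resolves the uncentered embeddings on the scale of their fluctuations. Theorem 2 proves a matching lower bound on the rate.

Theorem 3 shows that both depth restrictions are necessary, including the constant $2\mathrm e$. The two restrictions have different causes. Beyond $k_\star$, the walks concentrate on a vanishing fraction of the nodes. At depth $\sqrt n$, fluctuations of the whole graph shift all embeddings in a class by an amount comparable to their spread.

**Previous Literature.** The closest work is [18]. It builds on the moment analysis of [17], whose noise bound assumes $\nu\ge k\mathrm e^{2(k-1)}$ and hence $k=O(\log\nu)$. Other *distributional results* include CLTs for the total number of walks of fixed length [13], and entrywise expansions and CLTs for eigenvectors when the degree is at least logarithmic [1, 20].

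Work on *deep aggregation* includes recovery guarantees for corrected convolutions [19, 6] and a depth dichotomy for a message-passing classifier at bounded degree [2]. These results concern classification error for other operators.

On the *effect of high degrees*, the competition between $\nu$ and the square root of the maximum degree is well known for the top eigenvalue and eigenvector [14, 16]. Basak [3] showed that, for $\sqrt{\log n/\log\log n}\ll\nu\ll n^{1/3}$, the upper tail of the top eigenvalue of an Erdős–Rényi graph has speed $\nu^2\log\nu$ and the same cost as one large star. Stars also drive the growth of spectral moments at bounded degree [4]. The mechanism behind $k_\star$ is the same. A CLT, however, requires control of the entries of $A^kX$ to relative precision $o(\nu^{-1/2})$, including when the top eigenvector is localized.

## 2 Preliminaries and Model Setup

### 2.1 Poly-GNN Features at Growing Depth

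Let $A$ be the adjacency matrix of a simple graph on $[n]$, let $X\in\mathbb R^{n\times d}$, and let $\phi_i^{(k)}$ be the $i$-th row of $A^kX$. Small errors in a per-layer normalization accumulate over many layers, so we normalize by the mean number of walks per node:
$$N_k:=n^{-1}\mathbf 1^TA^k\mathbf 1,\qquad w_k:=\mathbb EN_k .$$
With $\nu=\nu_n$ the degree parameter, set
$$\overline\phi_i^{(k)}:=\phi_i^{(k)}/w_k,\qquad \xi_i^{(k)}:=\sqrt\nu\,\big(\overline\phi_i^{(k)}-\mathbb E\overline\phi_i^{(k)}\big).$$

### 2.2 Community-Based Graph Model

We use the contextual stochastic block model [7] in the form studied in [18]. The labels $z_i\in[L]$ are deterministic, with classes $\mathcal C_\ell$ and one-hot matrix $Z\in\{0,1\}^{n\times L}$. Edges are independent with probabilities $p_{ij}=\nu B_{z_iz_j}/n$, where $B\in[0,1]^{L\times L}$ is symmetric and nonzero. The features are $X=ZM+U$, where the rows $U_i$ are centered, independent of each other, and independent of $A$. The matrices $B$ and $M$ are fixed.

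Write $\pi_\ell=|\mathcal C_\ell|/n$, $\Pi=\operatorname{diag}(\pi)$ and $J=B\Pi$. Let $\lambda$ be the spectral radius of $J$, and define
$$k_\star:=2\mathrm e\lambda^2\nu^2\log\nu .$$

### 2.3 Assumptions

**Assumption 1 (Degree).** $\nu\to\infty$ and $\nu=o(n)$.

**Assumption 2 (Class sizes).** Each $\pi_\ell$ converges to a positive limit.

**Assumption 3 (Second moments).** $\mathbb E\|U_i\|^2\le\sigma^2$ for all $i$ and $n$.

**Assumption 4 (Primitivity).** Some power of $B$ has all entries positive.

Assumptions 1–3 are implied by those of [18]. Theorem 1 needs Assumption 4 only for unbounded depth.

### 2.4 Wasserstein Distance

The distance $W_1$ is the smallest value of $\mathbb E\|Y-Y'\|$ over couplings of two laws, or equivalently the largest discrepancy over 1-Lipschitz test functions. We write $\mathbb P_{n,\ell}$ for the empirical law of $(\xi_i^{(k)})_{i\in\mathcal C_\ell}$, and $\mathbb P_n=\sum_\ell\pi_\ell\mathbb P_{n,\ell}$.

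## 3 Asymptotic Distribution of Deep Poly-GNN Embeddings

### 3.1 Main Theorems

The approximating mixture is $\mathbb G_n=\sum_\ell\pi_\ell N(0,\Sigma_{\ell,k})$, where
$$H_k:=\frac{J^{k-1}M}{\pi^TJ^k\mathbf 1},\qquad \mu_{\ell,k}:=(JH_k)^Te_\ell,\qquad \Sigma_{\ell,k}:=H_k^T\operatorname{diag}(e_\ell^TJ)H_k .$$
Up to the scalar normalization, these are the means and covariances found in [18]. The error is expressed through
$$\mathcal E_{n,k}:=\frac1{\sqrt\nu}+\frac{k+\sqrt\nu}{\sqrt n},\qquad d_0:=\max\{4,\operatorname{rank}M\}.$$

**Theorem 1 (CLT, uniformly in depth).** *Let Assumptions 1–4 hold, and fix $\epsilon\in(0,1)$ and $T\ge1$. There is a constant $C$ such that, for all large $n$ and all*
$$2\le k\le k_0:=\min\{(1-\epsilon)k_\star,\ T\sqrt n\},\tag{1}$$
*we have*
$$\mathbb EW_1(\mathbb P_n,\mathbb G_n)\le\max_\ell\mathbb EW_1\big(\mathbb P_{n,\ell},N(0,\Sigma_{\ell,k})\big)\le C\big(\mathcal E_{n,k}+n^{-1/d_0}\big).\tag{2}$$
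*The same bound holds with $\sqrt\nu(\overline\phi_i^{(k)}-\mu_{z_i,k})$ in place of $\xi_i^{(k)}$. If $k$ is bounded, Assumption 4 may be dropped, with $C$ depending on the bound.*

For fixed $k$ we have $w_k=(1+o(1))\nu^k\pi^TJ^k\mathbf 1$, so this contains Theorems 1 and 2 of [18] for $k\ge2$. The centered CLT, here and in [18], does require $k\ge 2$. If $k=L=d=B=1$ and the features are standard normal, then $\Sigma_{1,1}=0$ while $\mathbb E|\xi_i^{(1)}|\to\sqrt{2/\pi}$.

For the converse results, call a unit vector $\theta$ a *positive direction* if every entry of $M\theta$ is positive. One exists, for example, if the class means are linearly independent or if some feature has positive mean in every class.

**Theorem 2 (Optimality of the rate).** *Let Assumptions 1–4 hold, and let $\theta$ be a positive direction with $\inf_{i,n}\mathbb E|U_i^T\theta|>0$. There is $c>0$ such that, for all large $n$ and all $k$ in (1),*
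$$\mathbb EW_1(\mathbb P_n,\mathbb G_n)\ge c\,\mathcal E_{n,k}.$$

Since $\mathcal E_{n,k}\ge n^{-1/4}$, the error has exact order $\mathcal E_{n,k}$ whenever $\operatorname{rank}M\le4$.

**Theorem 3 (Optimality of the depth range).** *Let Assumptions 1–4 hold, and let $\theta$ be a positive direction. Suppose that, for some $\epsilon>0$, the depth $k=k_n$ satisfies*
$$k\ge\min\{(1+\epsilon)k_\star,\ \epsilon\sqrt n\}$$
*for infinitely many $n$. Then there are no deterministic $\tau_n>0$ for which the empirical law of $\theta^T(\phi_i^{(k)}-\mathbb E\phi_i^{(k)})/\tau_n$ converges in $W_1$, in probability, to a nonrandom law without atoms.*

As $n,k\to\infty$, the projection of $\mathbb G_n$ on a positive direction has an atomless limit, by (3) below. So if $k\to\infty$ and $k/k_\star\to\kappa\in[0,\infty]\setminus\{1\}$, **the CLT holds if and only if $\kappa<1$ and $k=o(\sqrt n)$.**

### 3.2 Proof Outline and Key Steps

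Write $A=P+\Delta$ with $P=(\nu/n)ZBZ^T$. Expansions in powers of $\Delta$ are standard for outlying eigenvalues [10, 8]. Here $\|\Delta\|$ may be much larger than $\|P\|$, so such an expansion cannot be controlled in operator norm.

**Step 1: Moments with a sharp constant (Appendix C).** We count walk sequences by assigning a probability to each move. Classifying first and second traversals of edges goes back to Füredi and Komlós [10]. For the other moves we use degree weights that reproduce Hong's spectral radius bound [12], which is exact on stars.

**Step 2: The mean number of walks (Appendix B).** The block averages of $A^t$ satisfy a renewal equation with random coefficients. Step 1 and Hölder's inequality give $w_K\le C\rho^K$ at an even depth $K$ slightly above $k_0$, where $\rho=\lambda\nu+O(1)$.

**Step 3: Propagation of errors (Appendix B).** Because $A$ is symmetric and entrywise nonnegative, this one estimate bounds the effect of $A^t$ on any error vector with enough moments, even one that depends on $A$.

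**Step 4: Reduction to one aggregation (Appendix A).** It follows that $\xi^{(k)}$ is close to $\nu^{-1/2}(A-\mathbb EA)ZH_k$, whose rows are sums of independent vectors.

The converse results use the skewness of these sums, a count of walks on stars, and Chatterjee's coupling method for lower bounds on fluctuations [5].

## 4 Implications for Classification and Oversmoothing

### 4.1 Linear Classification on Deep Features

By duality, the uncentered form of Theorem 1 gives
$$\mathbb E\sup_{f_1,\dots,f_L\in\mathrm{Lip}(R)}\Big|\frac1n\sum_if_{z_i}(\overline\phi_i^{(k)})-\sum_\ell\pi_\ell\,\mathbb E_{Y\sim N(\mu_{\ell,k},\Sigma_{\ell,k}/\nu)}f_\ell(Y)\Big|\le\frac{CR}{\sqrt\nu}\big(\mathcal E_{n,k}+n^{-1/d_0}\big).$$
The cross-entropy loss of a linear classifier with weights of norm at most $R$ is $O(R)$-Lipschitz in the features. The convergence of the training loss proved in [18] therefore extends to all $k=o(\sqrt n)$ in (1). It also extends to weights of norm $O(\sqrt\nu)$, the scale at which the covariances affect the limiting loss.

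### 4.2 Two Stages of Oversmoothing

Let $u>0$ satisfy $Ju=\lambda u$ and $u^T\Pi u=1$, and put $m_\infty=M^T\Pi u/(\pi^Tu)^2$. Under Assumption 4, $(J/\lambda)^k=uu^T\Pi+O(\gamma^k)$ for some $\gamma<1$. Hence
$$\mu_{\ell,k}=u_\ell m_\infty+O(\gamma^k),\qquad\Sigma_{\ell,k}=\lambda^{-2}\Big(\sum_{\ell'}J_{\ell\ell'}u_{\ell'}^2\Big)m_\infty m_\infty^T+O(\gamma^k).\tag{3}$$
This is the collapsed mixture of [18], and Theorem 1 shows that it describes the embeddings over a long range of depths. A second stage begins at $k_\star$.

**Proposition 1 (Concentration on few nodes).** *Let Assumptions 1, 2 and 4 hold, with $\nu\le n^{1/3}$ and $k\ge(1+\epsilon)k_\star$. There is a set $\mathcal H=\mathcal H(A)\subset[n]$ with $\mathbb E|\mathcal H|\le n\mathrm e^{-c\nu}$ such that*
$$\mathbb E\,\frac1n\sum_{i\notin\mathcal H}(A^k\mathbf 1)_i=o(w_k).$$
*If also $k_\star\le\log n$, then $\sum_{i\in\mathcal H}(A^k\mathbf 1)_i\big/\sum_i(A^k\mathbf 1)_i\to1$ in probability.*

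In the range (1), by contrast, every set of expected size $o(n)$ carries a vanishing share of the walks; see (11). The last assertion of the proposition shows that, when $k_\star\le\log n$, the transition occurs in typical graphs as well as in expectation.

The constant has a simple heuristic explanation. A degree $D\asymp\nu^2$ occurs with probability about $\nu^{-D}$ and produces $D^{k/2}$ walks. The maximum of $D^{k/2}\nu^{-D}$ over $D$ is $(k/(2\mathrm e\log\nu))^{k/2}$, which overtakes $(\lambda\nu)^k$ at $k=k_\star$.

## 5 Conclusion

The Gaussian mixture description of Poly-GNN embeddings remains valid until the depth reaches $2\mathrm e\lambda^2\nu^2\log\nu$ or the order of $\sqrt n$, whichever comes first. Its error comes from binomial skewness, fluctuations of the whole graph, averaged feature noise, and sampling.

We have not treated the window $k=(1+o(1))k_\star$, the converse results without a positive direction, or the best sampling term at growing depth when $\operatorname{rank}M>4$.

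## A Detailed Proofs of Main Theorems

Throughout, $n$ is large. Constants $c,C>0$ may depend on the model and on $\epsilon,T,\theta$, but not on $n$ or $k$. "With high probability" means with probability tending to one.

On $\mathbb R^n$ we use $\langle f,f'\rangle=n^{-1}f^Tf'$. For an array $f$ with rows $f_1,\dots,f_n$, put
$$|f|_q=\Big(\frac1n\sum_i\|f_i\|^q\Big)^{1/q},\qquad\|f\|_q=(\mathbb E|f|_q^q)^{1/q}.$$
For a random $L\times L$ matrix, $\|\cdot\|_q$ is the $L^q$ norm of its operator norm $\|\cdot\|$.

The matrix $\Delta=A-P$ has deterministic diagonal entries $-p_{ii}\in[-\nu/n,0]$. Off the diagonal, $\mathbb E\Delta_{ij}=0$ and $|\mathbb E\Delta_{ij}^r|\le\nu/n$ for all $r\ge1$.

Since $J$ is similar to the symmetric matrix $\Pi^{1/2}B\Pi^{1/2}$, we have $\sup_t\|(J/\lambda)^t\|\le C$. Under Assumption 4, comparison with the Perron vector $u$ gives, for each fixed entrywise positive $y$,
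$$c\mathbf 1\le(J/\lambda)^ty\le C\mathbf 1\qquad\text{for all }t\ge0.\tag{4}$$

### A.1 Supporting Results

**Lemma 1 (Short walks).** *Fix $a\ge0$ and an even $q$. If $f\in\mathbb R^n$ is deterministic with entries in $[-1,1]$, or standard Gaussian and independent of $A$, then $\|\Delta^af\|_q\le C_{a,q}\nu^{a/2}$.*

*Proof.* Expand $\mathbb E(\Delta^af)_i^q$ over $q$-tuples of walks from $i$, allowing diagonal steps. A nonzero term traverses every edge at least twice, so it has $j\le aq/2$ distinct edges. By connectedness it has at most $j$ vertices besides $i$. There are $O(n^j)$ such terms, each of size $O((\nu/n)^j)$. ∎

The next result is proved in Appendix B.

**Proposition 2 (Expansion).** *In the setting of Theorem 1, there are a number $\rho=\lambda\nu+O(1)$ and deterministic $L\times L$ matrices $\bar G_t$, zero for $t<0$, such that for $0\le k\le k_0$:*

(a) $\|\rho^{-k}\bar G_k-(J/\lambda)^k\|\le C/\nu$;

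(b) $\big\|A^kZ-\sum_{a=0}^2\Delta^aZ\bar G_{k-a}\big\|_1\le C\rho^k\big(\nu^{-3/2}+k/\sqrt{n\nu}\big)$;

(c) $\|A^kU\|_1\le C\rho^k\big(\nu^{-\min\{k,3\}/2}+n^{-1/2}\big)$.

*For bounded $k$, Assumption 4 is not needed.*

The following two lemmas are proved in Appendix D.

**Lemma 2 (One aggregation).** *Let $H\in\mathbb R^{L\times d}$ be deterministic, with $\|H\|\le C$ and rank at most $d_0$. Put $\zeta=\nu^{-1/2}(A-\mathbb EA)ZH$. The expected $W_1$ distance between the empirical law of $(\zeta_i)_{i\in\mathcal C_\ell}$ and $N(0,H^T\operatorname{diag}(e_\ell^TJ)H)$ is $O(\nu^{-1/2}+\nu/n+n^{-1/d_0})$.*

**Lemma 3 (Global fluctuations).** *Let $\theta$ be a positive direction, let $k=k_n\ge1$, and put $F=\langle\mathbf 1,A^kZM\theta\rangle$. Suppose that a positive number $\Lambda=\Lambda(A)$ has these properties:*

(i) *$\Lambda\le C\nu$ and $F\le C\Lambda^k$ with high probability;*

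(ii) *all but $o_P(n)$ nodes $i$ satisfy $(A^t\mathbf 1)_i\ge c\Lambda^t$ for at least $2k/3$ values of $t\in\{0,\dots,k-1\}$.*

*Then there is $c'>0$, depending only on $c$, $C$, $\theta$ and the model, such that every deterministic sequence $a_n$ satisfies*
$$\liminf_n\ \mathbb P\Big(|\log F-a_n|\ge\tfrac12\log\big(1+c'k/\sqrt{n\nu}\big)\Big)\ge\tfrac14 .$$

### A.2 Proof of Theorem 1

We have $\phi^{(k)}=A^kZM+A^kU$. By Lemma 1, the term $a=2$ in Proposition 2(b) has norm $O(\rho^k/\nu)$. The matrices $\Delta$ and $A-\mathbb EA$ differ only by a diagonal matrix with entries $O(\nu/n)$. Proposition 2 therefore gives
$$\Big\|\rho^{-k}\phi^{(k)}-Z(J/\lambda)^kM-\frac1{\lambda\nu}(A-\mathbb EA)Z(J/\lambda)^{k-1}M\Big\|_1\le\frac{C\mathcal E_{n,k}}{\sqrt\nu}.\tag{5}$$
Apply this to the constant feature $X=\mathbf 1$, average over nodes and take expectations. Since $\mathcal E_{n,k}$ is bounded in the range (1),
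$$\rho^{-k}w_k=\pi^T(J/\lambda)^k\mathbf 1+O(\mathcal E_{n,k}/\sqrt\nu)\asymp1 .\tag{6}$$
The last step uses (4), or just $B\ne0$ if $k$ is bounded. For the same reason, $\|H_k\|\le C$.

Let $\zeta=\nu^{-1/2}(A-\mathbb EA)ZH_k$. Dividing (5) by (6) yields
$$\big\|\sqrt\nu(\overline\phi^{(k)}-ZJH_k)-\zeta\big\|_1\le C\mathcal E_{n,k}.$$
Since $\mathbb E\zeta=0$, centering also gives $\|\xi^{(k)}-\zeta\|_1\le C\mathcal E_{n,k}$.

Within each class, couple the empirical measures by matching node indices, and apply Lemma 2. This proves the class-conditional bounds for both centerings. The first inequality in (2) follows from convexity of $W_1$. ∎

### A.3 Proof of Theorem 2

It suffices to treat an arbitrary sequence $k_n$ in (1), with constants that do not depend on the sequence. We use two 1-Lipschitz test functions, both of mean zero under $\mathbb G_n$.

**Part 1: the function $y\mapsto\theta^Ty$.** Its integral under $\mathbb P_n$ is
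$$\sqrt\nu\,w_k^{-1}(F-\mathbb EF+F'),\qquad F':=\langle A^k\mathbf 1,U\theta\rangle .$$
Since $\mathbb E[F'\mid A]=0$, the quantity $\mathbb E|F-\mathbb EF+F'|$ is at least $\mathbb E|F-\mathbb EF|$. By the triangle inequality it is then also at least $\frac12\mathbb E|F'|$.

Proposition 2 and Lemma 1 give $\|\rho^{-t}A^tZ-Z(J/\lambda)^t\|_1\le C\nu^{-1/2}$ for $t\le k$. By (4) and Markov's inequality, Lemma 3 applies with $\Lambda=\rho$, and $\mathbb EF\asymp w_k$. Taking $a_n=\log\mathbb EF$, we obtain
$$\mathbb E|F-\mathbb EF|\ge c\,w_k\,k/\sqrt{n\nu}.$$

Conditionally on $A$, the Marcinkiewicz–Zygmund and Cauchy–Schwarz inequalities give
$$\mathbb E[|F'|\mid A]\ge\frac cn\,\mathbb E\Big[\Big(\sum_j(A^k\mathbf 1)_j^2(U_j^T\theta)^2\Big)^{1/2}\Bigm|A\Big]\ge\frac{c}{n^{3/2}}\sum_j(A^k\mathbf 1)_j\,\mathbb E|U_j^T\theta| .$$
Thus $\mathbb E|F'|\ge cw_k/\sqrt n$, and
$$\mathbb EW_1(\mathbb P_n,\mathbb G_n)\ge c(k+\sqrt\nu)/\sqrt n .\tag{7}$$

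**Part 2: the function $y\mapsto\sin(\theta^Ty)$.** Put $y^{(a)}=\sqrt\nu\,w_k^{-1}Z\bar G_{k-a}M\theta$. By (4), (6) and Proposition 2(a), the entries of $y^{(1)}$ are positive and of order $\nu^{-1/2}$, and those of $y^{(2)}$ are $O(\nu^{-3/2})$. Define
$$S_i=\sum_{j\ne i}\Delta_{ij}y^{(1)}_j,\qquad S_i'=\sum_{j,l:\ i,j,l\text{ distinct}}\Delta_{ij}\Delta_{jl}y^{(2)}_l,\qquad S_i''=\sqrt\nu\,w_k^{-1}(A^kU\theta)_i .$$
The terms of $(\Delta^2y^{(2)})_i$ omitted from $S_i'$ have $j=i$, $l=j$ or $l=i$. Each of these groups is a sum of independent variables with total variance $O(\nu^{-2})$. Proposition 2(b) therefore gives
$$\|\xi^{(k)}\theta-S-S'-S''\|_1\le C(\nu^{-1}+k/\sqrt n).$$

If $\mathbb E[Y'\mid Y]=0$, Taylor's formula gives $|\mathbb E\sin(Y+Y')-\mathbb E\sin Y|\le\frac12\mathbb EY'^2$. We remove $S''$, then the remainder above, then $S'$.

- For $k\ge3$, Proposition 2(c) gives $\|S''\|_1\le C(\nu^{-1}+\sqrt{\nu/n})$.
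- For $k=2$, the variable $S_i''$ is centered given $A$, and $\mathbb ES_i''^2\le C\nu^{-3}\mathbb E(A^4)_{ii}\le C(\nu^{-1}+\nu/n)$.
- The variable $S_i'$ is centered given row $i$ of $A$. Its summands are orthogonal, so $\mathbb ES_i'^2\le C/\nu$.

Consequently,
$$\frac1n\sum_i\mathbb E\sin(\theta^T\xi_i^{(k)})=\frac1n\sum_i\mathbb E\sin S_i+O\Big(\frac1\nu+\frac{k+\sqrt\nu}{\sqrt n}\Big).$$

The variance $\kappa_2$ of $S_i$ is bounded. Its third cumulant is
$$\kappa_3=\sum_{j\ne i}p_{ij}(1-p_{ij})(1-2p_{ij})(y^{(1)}_j)^3\asymp\nu^{-1/2}.$$
Expanding the Bernoulli characteristic functions gives $\log\mathbb E\mathrm e^{\mathrm iS_i}=-\kappa_2/2-\mathrm i\kappa_3/6+O(1/\nu)$. Hence $\mathbb E\sin S_i\le-c\nu^{-1/2}$ for every $i$, and
$$\mathbb EW_1(\mathbb P_n,\mathbb G_n)\ge c\nu^{-1/2}-C(k+\sqrt\nu)/\sqrt n .$$
Adding a large multiple of (7) completes the proof. ∎

### A.4 Proof of Theorem 3

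Suppose that such $\tau_n$ exist. If $\nu>n^{1/3}$ then $k_\star\gg\sqrt n$, and if $\nu<n^{1/5}$ then $k_\star\ll\sqrt n$. Along a subsequence, one of the following cases therefore holds.

**Case 1: $\nu\le n^{1/3}$ and $k\ge(1+\epsilon)k_\star$.** Since $X$ is independent of $A$, Proposition 1 gives $\mathbb E\,n^{-1}\sum_{i\notin\mathcal H}|\theta^T\phi_i^{(k)}|=o(w_k)$. So for each $\eta>0$, only $o_P(n)$ nodes have $|\theta^T\phi_i^{(k)}|>\eta w_k$.

By symmetry, $\mathbb E(A^k\mathbf 1)_i$ and $\mathbb E\phi_i^{(k)}$ are constant on classes. Along a further subsequence, one fixed class has $\mathbb E(A^k\mathbf 1)_i\ge w_k$. On that class $a_n:=\mathbb E\theta^T\phi_i^{(k)}\ge cw_k$, because $\theta$ is a positive direction.

All but $o_P(n)$ of the rescaled values in this class thus equal $-(1+o(1))a_n/\tau_n$. If $a_n/\tau_n$ has a finite limit point, the limit law has an atom. Otherwise a positive fraction of the mass escapes to infinity. Both are contradictions.

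**Case 2: $\nu\ge n^{1/5}$ and $k\ge\epsilon\sqrt n$.** By [15, Theorem 5.2], a graph with independent edges and $n\max p_{ij}\le\nu$, where $\nu\ge\log n$, satisfies $\|A-\mathbb EA\|\le C\sqrt\nu$ with high probability.

The nonzero eigenvalues of $P$ are those of $\nu J$, and its top eigenvector is $Zu$, with $|Zu|_2=1$. Let $(\Lambda,v)$ be the Perron pair of $A$, with $|v|_2=1$. The Weyl and Davis–Kahan inequalities show that, for some $\gamma<1$ and with high probability,
$$\Lambda\asymp\nu,\qquad|v-Zu|_2\le C\nu^{-1/2},\qquad\big|\Lambda^{-t}A^tf-\langle v,f\rangle v\big|_2\le\gamma^t|f|_2\quad\text{for all }f,t.\tag{8}$$
In particular $F\asymp\Lambda^k$. Since $\sqrt n\,\gamma^{k/4}\to0$, all but $o(n)$ nodes satisfy $(A^t\mathbf 1)_i\ge c\Lambda^t$ for every $t\ge k/4$. So Lemma 3 applies.

By (8), the vector $\phi^{(k)}\theta$ is within $O_P(F\nu^{-1/2})$ in $|\cdot|_2$ of a vector that is constant on classes. The rescaled empirical law is therefore within $O_P(F\nu^{-1/2}/\tau_n)$ of a law supported on at most $L$ points. Such laws form a closed set, which does not contain the atomless limit. Hence $\tau_n=O_P(F\nu^{-1/2})$.

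Convergence in $W_1$ implies convergence of means, so $F+F'=a_n+o_P(\tau_n)$ for some deterministic $a_n$. Also $\mathbb E[F'^2\mid A]\le\sigma^2\Lambda^{2k}/n$, and $\nu=o(n)$ gives $F'=o_P(F\nu^{-1/2})$. It follows that $a_n>0$ eventually and
$$\log F-\log a_n=o_P(\nu^{-1/2}).$$
This contradicts Lemma 3, because $k/\sqrt{n\nu}\ge\epsilon\nu^{-1/2}$. ∎

## B Propagation Through Many Layers

Let $Q_a=n^{-1}Z^T\Delta^aZ$, so that $Q_0=\Pi$. The combinatorial input, proved in Appendix C, is the following.

**Proposition 3 (Moment bounds).**

(a) *If $a\ge1$, $q$ is even and $aq\le n^{2/3}$, then*
$$\|Q_a-\mathbb EQ_a\|_q\le\big(C\max\{\nu,aq\}\big)^{a/2}(aq)^{3/4}n^{-1/2}.$$

(b) *For every $\delta\in(0,1)$ there is $\eta>0$ such that, for all large $n$ and all even $m$ with $2\le m\le\min\{k_\star,2T\sqrt n\}$,*
$$(\mathbb E\operatorname{tr}Q_m)^{2/m}\le(\lambda\nu)^2\max\{\nu^{-\eta},(1+\delta)m/k_\star\}.$$

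Set $\delta=\epsilon/10$, and let $K$ be the largest even integer not exceeding $(1+2\delta)k_0$. For large $n$,
$$K\ge(1+\delta)k_0,\qquad\frac K{1-\delta}+2\le\min\{(1-6\delta)k_\star,\ 2T\sqrt n\}.\tag{9}$$
For a fixed integer $b\ge9$, to be chosen in Lemma 5, define
$$\bar G_0=I,\qquad\bar G_{t+1}=\nu B\sum_{a=0}^b(\mathbb EQ_a)\bar G_{t-a},\qquad \bar G_t=0\ \text{ for }t<0.$$

**Lemma 4 (Deterministic recursion).** *There is $\rho=\lambda\nu+O_b(1)$ such that $\|\rho^{-t}\bar G_t-(J/\lambda)^t\|\le C_b/\nu$ for all $t\ge0$.*

*Proof.* The matrices $(\lambda\nu)^{-t}\bar G_t$ satisfy a recursion with leading coefficient $J/\lambda$. Its other coefficients are $\lambda^{-1}(\lambda\nu)^{-a}B\,\mathbb EQ_a$ for $1\le a\le b$. These are $O_b(1/\nu)$, by Lemma 1 for $a\ge2$ and by $\|\mathbb EQ_1\|\le1$.

Let $\mathcal M$ be the block companion matrix of this recursion, and let $\mathcal M_0$ be obtained by setting the small coefficients to zero. The upper left blocks of $\mathcal M^t$ and $\mathcal M_0^t$ are $(\lambda\nu)^{-t}\bar G_t$ and $(J/\lambda)^t$.

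By Assumptions 2 and 4, $\mathcal M_0$ converges to a matrix with a simple eigenvalue $1$ and all other eigenvalues in $\{|z|<\gamma\}$, for some $\gamma<1$. On the circles $|z|=\gamma$ and $|z-1|=(1-\gamma)/2$, the resolvents of $\mathcal M$ and $\mathcal M_0$ are bounded and differ by $O_b(1/\nu)$. Cauchy's formula gives
$$\mathcal M^t=\chi^t\mathcal P+\mathcal R_t,\qquad\mathcal M_0^t=\mathcal P_0+\mathcal R_{0,t}.$$
Here $\chi=1+O_b(1/\nu)$ is a real simple eigenvalue, and
$$\|\mathcal P-\mathcal P_0\|\le C_b/\nu,\qquad\|\mathcal R_t\|\le C_b\gamma^t,\qquad\|\mathcal R_t-\mathcal R_{0,t}\|\le C_b\gamma^t/\nu .$$
Since $\sup_t\gamma^t|\chi^{-t}-1|\le C_b/\nu$, the claim follows with $\rho=\chi\lambda\nu$. ∎

In particular, $\|\bar G_t\|\le C\rho^t$ with $C$ independent of $b$, once $n$ is large in terms of $b$.

**Lemma 5 (Mean number of walks).** *If $b$ is a sufficiently large constant, then $w_K\le C\rho^K$.*

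*Proof.* Let $G_0=I$ and $G_{t+1}=\nu B\,n^{-1}Z^TA^tZ$. Since $A^{t+1}Z=ZG_{t+1}+\Delta A^tZ$, induction gives
$$A^tZ=\sum_{a=0}^t\Delta^aZG_{t-a},\qquad G_{t+1}=\nu B\sum_{a=0}^tQ_aG_{t-a}.$$
The matrix $Z^TA^KZ$ is entrywise nonnegative and each column of $B$ is nonzero. Thus $N_K\le C\nu^{-1}\|G_{K+1}\|$, and it suffices to bound $\mathbb E\|G_{K+1}\|$.

Put $\tilde Q_a=Q_a-\mathbb EQ_a$ for $a\le b$ and $\tilde Q_a=Q_a$ for $a>b$. Note that $\tilde Q_0=0$. Iterating the recursion and collecting the runs of deterministic factors gives
$$G_{K+1}=\sum_{j\ge0}\ \sum\bar G_{t_0}(\nu B\tilde Q_{a_1})\bar G_{t_1}\cdots(\nu B\tilde Q_{a_j})\bar G_{t_j}.$$
The inner sum is over $a_i\ge1$ and $t_i\ge0$ with $\sum t_i+\sum(a_i+1)=K+1$. For given $a_1,\dots,a_j$, there are at most $\binom Kj\le(\mathrm eK/j)^j$ choices of the $t_i$.

Apply Hölder's inequality with the exponents defined by
$$\frac1{q(a,j)}=(1-\delta)\frac aK+\frac\delta j .$$
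Their reciprocals sum to at most one, because $\sum a_i\le K$. With $C_1$ independent of $b$, we obtain
$$\frac{\mathbb E\|G_{K+1}\|}{\rho^{K+1}}\le C_1+C_1\sum_{j=1}^K(C_1\omega_j)^j,\qquad\omega_j:=\frac Kj\sum_{a=1}^K\rho^{-a}\|\tilde Q_a\|_{q(a,j)} .\tag{10}$$
We show that $C_1\omega_j\le\frac12$ for all $j$. Write $q=q(a,j)$, and note that $1\le q\le j/\delta$ and $aq\le K/(1-\delta)$.

*Terms with $a\le b$.* Round $q$ up to an even integer, and use Proposition 3(a) with $K\le2T\sqrt n$. Each term contributes at most
$$C_b\max\{\nu^{-1},j\nu^{-2}\}^{a/2}j^{-1/4}$$
to $\omega_j$. This is $O_b(\nu^{-1/2})$ for $j\le\nu$, and $O_b((\log\nu)^{b/2}\nu^{-1/4})$ for $\nu<j\le K\le k_\star$.

*Terms with $a>b$.* Let $m$ be the least even integer with $m\ge aq$. For a unit vector $y\in\mathbb R^L$, the number $y^TQ_ay$ is the $a$-th moment of a spectral measure of $\Delta$ with mass $y^T\Pi y\le1$. Jensen's inequality gives $\|Q_a\|\le(\operatorname{tr}Q_m)^{a/m}$, and then
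$$\|Q_a\|_q\le(\mathbb E\operatorname{tr}Q_m)^{a/m}.$$
By (9), Proposition 3(b) applies to $m$. Moreover, (9) and $m\le3aq$ give
$$(1+2\delta)m/k_\star\le\min\{1-\delta,\ 4aj/(\delta k_\star)\}.$$
Since $\rho/(\lambda\nu)\to1$, we conclude that
$$\rho^{-a}\|Q_a\|_q\le(2\nu^{-\eta})^{a/2}+\frac{4aj}{\delta k_\star}(1-\delta)^{a/2-1}.$$

Take $b\ge8/\eta$ and use $K\le k_\star\le\nu^3$. The two ranges of $a$ together give
$$\max_j\omega_j\le o(1)+\frac4\delta\sum_{a>b}a(1-\delta)^{a/2-1}.$$
For a large fixed $b$ and large $n$, this is at most $1/(2C_1)$. The series in (10) is then bounded. ∎

Fix this $b$, and fix an even integer $q_0\ge8/\delta$.

**Lemma 6 (Propagation of errors).** *For $0\le t\le k_0$ and every random array $f$, possibly dependent on $A$,*
$$\|A^tf\|_1\le C\rho^t\|f\|_{q_0}.$$

*Proof.* Let $S\subset[n]$ and $0\le r\le K/2$. Since $A$ is entrywise nonnegative, $\langle\mathbf 1_S,A^K\mathbf 1_S\rangle\le N_K$. Hölder's inequality for the spectral measure of $A$ at $\mathbf 1_S$ then gives
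$$|A^r\mathbf 1_S|_2\le(|S|/n)^{1/2-r/K}N_K^{r/K}.$$
Take $r=\lfloor t/2\rfloor$, so that $t-r\le K/2$ as well. Applying the bound to $S$ and to $[n]$,
$$\langle\mathbf 1_S,A^t\mathbf 1\rangle\le|A^r\mathbf 1_S|_2\,|A^{t-r}\mathbf 1|_2\le(|S|/n)^{1/2-r/K}N_K^{t/K}.$$
The two exponents sum to at most one, and the first is at least $\delta/4$ by (9). For every random set $S$, Hölder's inequality and Lemma 5 therefore give
$$\mathbb E\langle\mathbf 1_S,A^t\mathbf 1\rangle\le C\rho^t(\mathbb E|S|/n)^{\delta/4}.\tag{11}$$

By symmetry and nonnegativity, $|A^tf|_1\le n^{-1}\sum_i\|f_i\|(A^t\mathbf 1)_i$. Integrate (11) over the level sets $S=\{i:\|f_i\|>y\}$ and use Markov's inequality:
$$\|A^tf\|_1\le C\rho^t\int_0^\infty\min\{1,\|f\|_{q_0}/y\}^2\,dy=2C\rho^t\|f\|_{q_0}.\qquad∎$$

**Proof of Proposition 2.** Part (a) is Lemma 4.

For (b), let $\psi_t=\sum_{a=0}^b\Delta^aZ\bar G_{t-a}$, so that $\psi_0=Z$. From $P\Delta^aZ=\nu ZBQ_a$ and the recursion for $\bar G$,
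$$A\psi_t-\psi_{t+1}=\Delta^{b+1}Z\bar G_{t-b}+\nu ZB\sum_{a=1}^b(Q_a-\mathbb EQ_a)\bar G_{t-a}.$$
Lemma 1 and Proposition 3(a) give
$$\|A\psi_t-\psi_{t+1}\|_{q_0}\le C\rho^{t+1}\big(\nu^{-(b+1)/2}+(n\nu)^{-1/2}\big).$$
Apply Lemma 6 to each term of $A^kZ-\psi_k=\sum_{t<k}A^{k-1-t}(A\psi_t-\psi_{t+1})$. Since $b\ge9$ and $k\le\nu^3$,
$$\|A^kZ-\psi_k\|_1\le C\rho^k\big(\nu^{-2}+k/\sqrt{n\nu}\big).$$
The terms of $\psi_k$ with $a\ge3$ have norm $O(\rho^k\nu^{-3/2})$ by Lemma 1. This proves (b).

For (c), let $V\sim N(0,I_n)$ be independent of $A$. Then
$$\mathbb E\big[\|(A^kU)_i\|\bigm|A\big]\le\sigma\Big(\sum_j(A^k)_{ij}^2\Big)^{1/2}\le2\sigma\,\mathbb E\big[|(A^kV)_i|\bigm|A\big],$$
so it suffices to bound $\|A^kV\|_1$. With $r=\min\{k,3\}$,
$$A^kV=A^{k-r}\Delta^rV+\sum_{a<r}A^{k-1-a}P\Delta^aV .$$
We have $P\Delta^aV=\nu ZB\cdot n^{-1}(\Delta^aZ)^TV$. Given $A$, the coordinates of the last factor are centered Gaussian with variances $|\Delta^aZe_\ell|_2^2/n$. Lemma 1 thus gives $\|P\Delta^aV\|_{q_0}\le C\nu^{1+a/2}n^{-1/2}$ and $\|\Delta^rV\|_{q_0}\le C\nu^{r/2}$. Lemma 6 now proves (c).

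Finally, suppose that $k\le\bar k$ for a constant $\bar k$, and drop Assumption 4. Take $b=9$, $\rho=\lambda\nu$ and $K=2\bar k$. Lemma 4 holds for bounded $t$ by induction on the recursion. Lemma 5 holds because there are $O(n^{j+1})$ walks of length $K$ with $j$ distinct edges, each present with probability at most $(\nu/n)^j$. The rest of the proof is unchanged, with $\bar k$ in place of $k_0$. ∎

## C Moments of Walk Sequences

### C.1 A Weighted Count

Consider a sequence of $q$ walks on $[n]$, each with $a$ steps, and put $m=aq$. A step may stay at its current vertex, in which case it is a *pause*. Every other step traverses an undirected edge. The sequence is *admissible* if each walk traverses some edge and each traversed edge is traversed at least twice in total.

Read the walks in order. The first traversal of an edge is a *tree step* if it reaches a previously unseen vertex, and a *surplus step* otherwise. The edge is called a tree edge or a surplus edge accordingly. The sequence has *type* $(t,g,h)$ if it has $t$ tree edges, $g$ surplus edges, and $h$ walks that start at a previously seen vertex.

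The graph $\Gamma$ of an admissible sequence has $t+g\le m/2$ edges and $v=t+q-h\ge t+1$ vertices, none of them isolated. Define
$$s=t+2g\le m,\qquad R=1+\sqrt s,$$
$$\mathcal S(t,g,h)=n^{-q}(\nu/n)^{t+g}\cdot\#\{\text{admissible sequences of type }(t,g,h)\}.$$

**Lemma 7.** *We have*
$$\mathcal S(t,g,h)\le144^s\,2^q\binom m{2t+g}R^m\Big(\frac\nu{R^2}\Big)^t\Big(\frac{\nu R}n\Big)^g\Big(\frac{2s}n\Big)^h,\tag{12}$$
*and consequently*
$$\mathcal S(t,g,h)\le\big(C\max\{\nu,s\}\big)^{m/2}\big(s^{3/2}/n\big)^{g+h}.\tag{13}$$

*Proof.* Relabel the vertices $1,\dots,v$ in order of first appearance, and call the result a *pattern*. Each pattern comes from at most $n^v$ sequences.

The *record* of a pattern consists of:

- the degrees $d_1,\dots,d_v$ in $\Gamma$;
- the positions of the tree steps, of the second traversals of tree edges, and of the surplus steps;
- the set of walks that start at a previously seen vertex.

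The degrees form a composition of $2(t+g)$, so the number of records is at most $4^{t+g}\,3^{2t+g}\binom m{2t+g}2^q$.

Fix a record, and give each move the following weight.

| Move | Weight |
|---|---|
| start at a new vertex, or tree step | $1$ |
| start at a previously seen vertex $y$, or surplus step to $y$ | $d_y/(2(t+g))$ |
| second traversal of a tree edge, leaving $x$ | $1/d_x$ |
| any other step $x\to y$, including a pause | $R^{-1}\sqrt{d_y/d_x}$ |

*The total weight is at most one.* Fix an initial segment of some pattern with this record. The record determines which kind of move comes next. We claim that the weights of the possible next moves sum to at most one.

In the first row, the destination is the next unused label. In the second, the claim follows from $\sum_yd_y=2(t+g)$. In the third, at most $d_x$ edges at $x$ have already been traversed. In the fourth, the move is a pause or follows an edge already traversed, and all such edges belong to the graph $\Gamma$ of any one completion. Since $\Gamma$ has no isolated vertices,
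$$\sum_{y\sim x}d_y\le2(t+g)-d_x-(v-1-d_x)\le s .$$
Cauchy–Schwarz gives $1+\sum_{y\sim x}\sqrt{d_y/d_x}\le R$, which proves the claim.

Define the weight of a pattern as the product of the weights of its moves. By induction on the moves, the patterns with the given record have total weight at most one.

*Each pattern has large weight.* Write the weight of every step $x\to y$ as $R^{-1}\sqrt{d_y/d_x}$ times a correction. The first factors telescope along each walk. Their product is at least $R^{-m}\prod d_x^{-1}$, where $x$ runs over the $q$ starting vertices.

Consider a tree edge first traversed from $x$ to the new vertex $y$. Its first traversal has correction $R\sqrt{d_x/d_y}$. Its second has correction $R/\sqrt{d_xd_y}$, in either direction. The product of the two is $R^2/d_y$.

A surplus step has correction $R\sqrt{d_xd_y}/(2(t+g))\ge R/(2s)\ge1/(2R)$. A start at a previously seen vertex $x$, combined with its factor $d_x^{-1}$, contributes at least $1/(2s)$.

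Each vertex first appears either as a new start or at the end of a tree step. The remaining degree factors therefore multiply to $\prod_yd_y^{-1}\ge2^{-\sum_yd_y}=4^{-(t+g)}$. Every pattern thus has weight at least
$$R^{-m+2t-g}\,2^{-g}\,4^{-(t+g)}(2s)^{-h}.$$

The reciprocal of this quantity bounds the number of patterns with a given record. Multiplying by the number of records and by $n^{v-q}(\nu/n)^{t+g}=\nu^t(\nu/n)^gn^{-h}$ gives (12).

For (13), write
$$R^m(\nu/R^2)^t(\nu R/n)^g=R^{m-2(t+g)}\nu^{t+g}(R^3/n)^g,$$
and use $2(t+g)\le m$ and $R\le2\sqrt s$. ∎

### C.2 Proof of Proposition 3

**Part (a).** Expand the $q$-th moment of an entry of $Q_a-\mathbb EQ_a$. It equals $n^{-q}$ times a sum, over sequences of $q$ walks, of
$$\mathbb E\prod_{r=1}^q(\Delta_{[r]}-\mathbb E\Delta_{[r]}),$$
where $\Delta_{[r]}$ is the product of the entries of $\Delta$ along the $r$-th walk. This expectation vanishes if some edge is traversed only once, or if some walk shares no edge with the others. Otherwise the sequence is admissible, and expanding the product bounds its absolute value by $2^q(\nu/n)^{t+g}$.

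For a contributing sequence, every component of $\Gamma$ contains at least two walks, so there are at most $q/2$ components. There are also at least $v-(t+g)=q-h-g$ components. Hence $g+h\ge q/2$.

Since $s^{3/2}/n\le m^{3/2}/n\le1$, summing (13) over at most $(m+1)^3$ types bounds the moment by $(C\max\{\nu,m\})^{m/2}(m^{3/2}/n)^{q/2}$. Take $q$-th roots and sum over the $L^2$ entries.

**Part (b).** Take $q=1$ and $a=m$. Walks consisting only of pauses contribute at most $1$, so
$$\mathbb E\operatorname{tr}Q_m\le1+\sum_{t,g}\mathcal S(t,g,0)\le2m^2\max\Big\{1,\max_{t,g}\mathcal S(t,g,0)\Big\}.$$
Choose $\kappa\in(0,1/4)$ with $(1-4\kappa)^{-1}<1+\delta$, and put $\eta=\kappa/2$.

Suppose first that the maximum equals $1$ or is attained at a type with $s\le\nu^{2-\kappa}$. Then (13) gives
$$(\mathbb E\operatorname{tr}Q_m)^{2/m}\le C\nu^{2-\kappa}\le(\lambda\nu)^2\nu^{-\eta}.$$

Otherwise the maximizing type has $s>\nu^{2-\kappa}$. Since $s\le m\le2T\sqrt n$,
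$$\frac\nu{R^2}\le\nu^{-(1-\kappa)},\qquad\frac{\nu R}n\le C\nu s^{-3/2}\le\nu^{-2(1-\kappa)}.$$
Next use $\binom mj\le x^{-j}(1+x)^m$ with $x=s/m$ and $j=2t+g\le2s$. Since $m\le k_\star$,
$$\binom m{2t+g}\le\mathrm e^s(m/s)^{2s}\le(C\nu^{2\kappa}\log^2\nu)^s .$$
Thus (12) gives $\mathcal S(t,g,0)\le R^m\nu^{-(1-4\kappa)s}$.

In this case $m\ge s>\nu$, so $R^2=(1+o(1))s$ and $(2m^2)^{2/m}=1+o(1)$ uniformly. Therefore
$$(\mathbb E\operatorname{tr}Q_m)^{2/m}\le(1+o(1))\sup_{s>0}s\,\nu^{-2(1-4\kappa)s/m}=\frac{(1+o(1))\,m}{2\mathrm e(1-4\kappa)\log\nu}\le(1+\delta)(\lambda\nu)^2\frac m{k_\star}.\qquad∎$$

## D Remaining Proofs

We use the following variance bound twice. If each $f_i$ is a function of row $i$ of $A$, then
$$\operatorname{Var}\Big(\sum_if_i\Big)\le2\sum_i\operatorname{Var}f_i .\tag{14}$$
To see this, let $\alpha_{ij}$ be the covariance of $f_i$ with the standardized variable $A_{ij}$, taken to be zero if $p_{ij}=0$. Distinct rows $i,j$ are independent given $A_{ij}$, so $\operatorname{Cov}(f_i,f_j)=\alpha_{ij}\alpha_{ji}\le(\alpha_{ij}^2+\alpha_{ji}^2)/2$. Bessel's inequality gives $\sum_{j\ne i}\alpha_{ij}^2\le\operatorname{Var}f_i$, and (14) follows.

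### D.1 Proof of Lemma 2

The vectors $\zeta_i$ with $i\in\mathcal C_\ell$ have a common law $\mathbb Q$, with bounded fourth moment. Row $i$ of $\nu^{-1/2}(A-\mathbb EA)Z$ has independent coordinates. Coordinate $\ell'$ is a sum of independent centered variables bounded by $\nu^{-1/2}$, with total variance $J_{\ell\ell'}(1+O(\nu/n))$.

The mean central limit theorem [11] states that independent centered variables $Y_j$ with total variance $v>0$ satisfy
$$W_1\Big(\operatorname{Law}\big(\textstyle\sum_jY_j\big),N(0,v)\Big)\le v^{-1}\sum_j\mathbb E|Y_j|^3 .$$
Couple each coordinate separately and apply $H^T$. This shows that $\mathbb Q$ is within $C(\nu^{-1/2}+\nu/n)$ of the stated Gaussian.

It remains to compare $\mathbb Q$ with the empirical law $\hat{\mathbb Q}$. Both may be viewed as laws on $\mathbb R^{d_0}$. Let $D_0=(-1,1]^{d_0}$ and $D_j=2^jD_0\setminus2^{j-1}D_0$ for $j\ge1$. Let $\mathcal D_l$ be the partition of $D_0$ into $2^{d_0l}$ congruent cubes. By [9, Lemmas 5 and 6], any two laws satisfy
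$$W_1(\hat{\mathbb Q},\mathbb Q)\le C\sum_{j,l\ge0}2^{j-l}\sum_{I\in\mathcal D_l}\big|(\hat{\mathbb Q}-\mathbb Q)(2^jI\cap D_j)\big| .$$
We argue as in [9], with (14) in place of independence. By Cauchy–Schwarz and $\mathbb Q(D_j)\le C16^{-j}$, the inner sum has expectation at most
$$\min\big\{2\mathbb Q(D_j),\ C2^{d_0l/2}(\mathbb Q(D_j)/n)^{1/2}\big\}\le C4^{-j}\min\{1,2^{d_0l/2}n^{-1/2}\}.$$
Since $d_0>2$, summing gives $\mathbb EW_1(\hat{\mathbb Q},\mathbb Q)\le Cn^{-1/d_0}$. ∎

### D.2 Proof of Lemma 3

Following the coupling method of [5], form $A^+$ by adding each absent edge $ij$ independently with probability $p_{ij}/\sqrt{n\nu}$. The Kullback–Leibler divergence of the law of $A^+$ from that of $A$ is at most $\sum_{i<j}p_{ij}/(n\nu)\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$.

Call a node *good* if it has the property in (ii). The graph has $o_P(n^2)$ edges. So with high probability there are at least $cn^2$ nonadjacent pairs of good nodes with $p_{ij}\ge c\nu/n$. By Chebyshev's inequality, at least $c\sqrt{n\nu}$ of these pairs become edges of $A^+$, again with high probability.

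Entrywise, we have $ZM\theta\ge c\mathbf 1$ and
$$(A^+)^k\ge A^k+\sum_{t<k}A^t(A^+-A)A^{k-1-t}.$$
For good nodes $i,j$, at least $k/3$ values of $t$ satisfy $(A^t\mathbf 1)_i(A^{k-1-t}\mathbf 1)_j\ge c\Lambda^{k-1}$. Each new edge between good nodes therefore adds at least $ck\Lambda^{k-1}/n$ to $F$. Also $F(A)>0$ as soon as $A$ has an edge. By (i), with high probability,
$$\log F(A^+)-\log F(A)\ge\log\big(1+c'k/\sqrt{n\nu}\big)=:2\beta .$$

On this event, one of the two logarithms is at distance at least $\beta$ from $a_n$. The total variation bound now gives
$$1-o(1)\le2\,\mathbb P(|\log F(A)-a_n|\ge\beta)+\tfrac12 .\qquad∎$$

### D.3 Proof of Proposition 1

**Step 1: Stars raise the growth rate.** Let $D=\lceil\mathrm e\lambda^2\nu^2\rceil=o(n)$. Every degree dominates a binomial variable with $n'\asymp n$ trials and success probability $p\asymp\nu/n$. Hence
$$\mathbb P(\deg i\ge D)\ge(n'p/D)^D(1-p)^{n'}\ge(c/\nu)^D=\exp\big(-(1+o(1))k_\star/2\big).$$
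Let $k'$ be the largest even integer not exceeding $k$. A node of degree at least $D$ starts at least $D^{k'/2}\ge\mathrm e^{k'/2}(\lambda\nu)^{k'}$ walks of length $k'$. Since $k\ge(1+\epsilon)k_\star$, there is $\alpha=\alpha(\epsilon)>0$ with
$$w_{k'}\ge\tfrac12(c/\nu)^DD^{k'/2}\ge\big((1+2\alpha)\lambda\nu\big)^{k'}.\tag{15}$$
If $k_\star\le\log n$, the expected number of nodes of degree at least $D$ tends to infinity. By (14), their number is at least half its mean with high probability. In that case (15) also holds with $N_{k'}$ in place of $w_{k'}$, with high probability.

**Step 2: Typical neighborhoods cannot sustain this rate.** Call a node $j$ *atypical* if $(AZu)_j>(1+\alpha)\lambda\nu u_{z_j}$. Let $r=\lceil\sqrt\nu\rceil$, and let $\mathcal H$ be the set of nodes within distance $r$ of an atypical node.

We have $\mathbb E(AZu)_j\le\lambda\nu u_{z_j}$. Conditioning on the presence of a path ending at $j$ fixes at most one edge at $j$. Bernstein's inequality therefore bounds the conditional probability that $j$ is atypical by $\mathrm e^{-2c\nu}$. A union bound over paths gives
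$$\mathbb P(i\in\mathcal H)\le(r+1)\nu^r\mathrm e^{-2c\nu}\le\mathrm e^{-c\nu}.$$

For $t\le r$, the support of $A^t\mathbf 1_{\mathcal H^c}$ contains no atypical node. By induction, $A^t\mathbf 1_{\mathcal H^c}\le C((1+\alpha)\lambda\nu)^tZu$ entrywise. Using Jensen's inequality for the spectral measure of $A$ at $\mathbf 1$, we get
$$\langle\mathbf 1_{\mathcal H^c},A^k\mathbf 1\rangle\le C\big((1+\alpha)\lambda\nu\big)^rN_{k-r}\le C\big((1+\alpha)\lambda\nu\big)^rN_{k'}^{(k-r)/k'}.\tag{16}$$

Every walk of positive length can be extended by a step, so $N_{k'}\le N_k$. Also $k-r\le k'-(r-1)$. Taking expectations in (16), and using concavity and (15),
$$\mathbb E\langle\mathbf 1_{\mathcal H^c},A^k\mathbf 1\rangle\le C\nu\Big(\frac{1+\alpha}{1+2\alpha}\Big)^rw_k=o(w_k).$$
If $k_\star\le\log n$, the same calculation without expectations gives $\langle\mathbf 1_{\mathcal H^c},A^k\mathbf 1\rangle=o(N_k)$ with high probability. ∎
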